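# High-dimensional online learning with limited storage: Exact learning curves, signal adaptivity, and the cost of strong signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online estimators for sparse regression improve as the growing sample makes more coefficients detectable, but existing guarantees do not say exactly when each coefficient can be learned. We determine these times, with sharp constants, in the Gaussian linear model with $p$ covariates and $s=p^{\alpha}$ nonzero coefficients of unequal sizes, for storage ranging from nearly linear to unlimited. The optimal error of a one-pass learner is a staircase given by an explicit recursion. One algorithm, which is not told the sizes, follows this staircase up to an arbitrarily small relative delay. No learner with the same storage is ahead of the staircase at any time, even with unlimited computation. As a consequence, enlarging some coefficients can delay support recovery. With $s=p^{1/3}$, nearly linear storage and low noise, the hardest signal needs 76% more observations than the signal whose coefficients all have the minimum size.

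## 1 Introduction

An online learner reads each observation once and keeps only a summary of the past. We study such learners in the model

$$Y_i=X_i\beta^*+\xi_i,\qquad X_i\sim N(0,I_p),\quad \xi_i\sim N(0,\sigma^2s),\tag{1}$$

where all rows and errors are independent, and $\beta^*$ has $s$ nonzero entries of constant order. With this normalization, the coefficients become detectable when the sample size $N$ is of order $s\log p$. Our aim is to describe this period exactly.

### 1.1 Related work and contribution

**Signal strength in online learning.** Liu, Li, Yang and Yin (2026) introduced an asynchronous decomposition of the cumulative score. Their estimator has a non-divergent error bound, which improves to the oracle rate once the smallest coefficient is detectable. It stores $O(p^2)$ numbers, and its guarantee for generalized linear models needs a first batch of size about $s^2$. Gao et al. (2026) also remove restrictions on the number of batches. Agarwal et al. (2012) and Steinhardt et al. (2014) obtain nearly optimal rates with linear storage. These results are upper bounds up to constants or logarithms, so they do not locate the transition.

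> **Question 1:** *For a given signal and storage budget, what is the smallest attainable error at each moment? Can one algorithm attain it for all signals?*

**Sharp thresholds and storage.** When all data are kept, Wainwright (2009) found the support recovery threshold of the Lasso. Reeves et al. (2019) found an all-or-nothing transition for equal coefficients, and Luneau et al. (2020) found a staircase for discrete ones. For limited storage, Steinhardt and Duchi (2015) treat budgets below $p$. Sharan et al. (2019) and OpenAI (2026) give lower bounds for dense regression at high precision. Garg et al. (2026) and Pensia et al. (2027) give polynomial trade-offs for testing problems. To our knowledge, no earlier work determines the learning curve of a storage-limited learner for unequal coefficients. Recovery conditions are usually stated through the smallest coefficient, which raises a second question.

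> **Question 2:** *Does the minimum signal strength determine when an online learner can find the support?*

**Main contributions.** Theorems 1 and 2 give matching lower and upper bounds for the whole learning curve (**Question 1**). Theorem 3 answers **Question 2** negatively and identifies the hardest signals at low noise.

The main step shows that a few explicit statistics are asymptotically sufficient for every storage-limited learner. In particular, a coefficient that has not yet been identified acts as noise for weaker coefficients, and no summary can remove this noise afterwards.

Several ingredients have precedents. The algorithm combines marginal screening (Fan and Lv, 2008), online message passing (Rossi et al., 2016; Manoel et al., 2017), and successive decoding (Joseph and Barron, 2014). Independent copies of the signal and their Gram determinants appear in Sharan et al. (2019), and posterior replicas appear in OpenAI (2026). We also use spread measures in the sense of Alweiss et al. (2021), and Maurey's sampling argument.

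### 1.2 Notation

Put $L=\log(p/s)$ and measure time by

$$t=N/(2sL).$$

We write $\|\cdot\|$ for the Euclidean norm, and $\beta_D$ for $\beta$ with the entries outside $D$ set to zero. Mutual information, differential entropy and relative entropy are $I$, $h$ and $\mathrm{KL}$, in nats. Limits are taken as $p\to\infty$. The constants $c,C>0$ may depend on the fixed parameters.

## 2 Methodology

### 2.1 Preliminary

An *$M$-bit learner* holds one of at most $2^M$ states between observations. Its update is any measurable function of the state, the new observation, its index and a data-independent random seed. Its output is a function of the state, the index and the seed.

**Assumption 1 (Dimension and storage).** We have $s=p^{\alpha+o(1)}$, with $\alpha\in(0,1)$ and $\sigma>0$ fixed. Either storage is unlimited and we set $\theta=0$, or $M/(p\log p)\to\infty$ and

$$\min\{1,\ \log(ps/M)/L\}\to\theta\in(0,1].$$

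For $\theta<1$, the learner can keep about $s(p/s)^{1-\theta}$ columns of the design.

**Assumption 2 (Signal profile).** Fix levels $a_1>\dots>a_R>0$, positive weights $w_1,\dots,w_R$ summing to one, a distortion $\delta\ge0$, and a bound $\bar a\ge\|\beta^*\|_\infty$. The support $S$ splits into $S_0,S_1,\dots,S_R$, where $|S_0|=o(s)$ and, for $r\ge1$,

$$|S_r|=(w_r+o(1))s,\qquad a_r^2\le(\beta_j^*)^2\le(1+\delta)a_r^2\quad(j\in S_r).$$

We write $\beta^*_{>k}$ for the restriction of $\beta^*$ to $\bigcup_{r>k}S_r$. Any sequence of signals whose nonzero magnitudes lie in a compact subset of $(0,\infty)$ satisfies Assumption 2 along subsequences, with $\delta$ as small as we like.

### 2.2 Revisit the asynchronous decomposition

Group the observations into batches $(X_b,Y_b)$ of size $s$. The asynchronous decomposition expands the score of each batch around an estimate available at that time. We replace the Hessians by their expectations and weight each batch by its inverse residual variance. With $\tilde Y_b=Y_b-X_b\hat\beta^{(b-1)}$, this gives

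$$g_b=\frac{s^2}{\|\tilde Y_b\|^2},\qquad Z_b=Z_{b-1}+g_b\Big(\hat\beta^{(b-1)}+\frac{X_b^\top\tilde Y_b}{s}\Big),\qquad\Gamma_b=\Gamma_{b-1}+g_b.\tag{2}$$

This summary contains $O(p)$ numbers, and $Z_b$ behaves like $N(\Gamma_b\beta^*,\Gamma_bI)$. Its weakness is that every unidentified coefficient inflates the residual variance.

### 2.3 Screen-and-store framework

We use (2) to screen the variables, and store the future columns of those that pass. The following informal accounting explains the resulting curve.

Locating one coefficient takes $L$ nats. Screening must supply $\theta L$ of them before the candidates fit in storage, and the stored columns supply the rest. Define

$$v_k=\sigma^2+\sum_{r>k}w_ra_r^2,\qquad c_r=\log(v_{r-1}/v_r).$$

Here $v_k$ is the normalized residual variance after $k$ levels are identified, and $c_r$ is the rate at which stored data inform us about level $r$.

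Formally, define the screening precision $\gamma(t)$, the entry times $\tau_r$, and the number $k(t)$ of identified levels by

$$\begin{gathered}\gamma(t)=\int_0^t\frac{dt'}{v_{k(t')}},\qquad \gamma(\tau_r)=\frac{\theta}{a_r^2},\\ k(t)=\text{the largest maximizer over }0\le k\le R\text{ of }\ \Psi_t(k)=\sum_{r\le k}\{c_r(t-\tau_r)-(1-\theta)w_r\}.\end{gathered}\tag{3}$$

Let $\ell(t)=\#\{r:\tau_r\le t\}$. The terms with $r>\ell(t)$ are negative, so $k(t)\le\ell(t)$, and $k(t)$ depends only on entry times that have already passed. Hence (3) has a unique solution, obtained by moving forward through the at most $2R$ jumps of $k$ and $\ell$. Both functions are nondecreasing and right-continuous.

The *discovery time* of level $r$ is $T_r=\min\{t:k(t)\ge r\}$. By (3),

$$T_r=\min_{k\ge r}\ \max_{j\le r}\ \frac{\sum_{i=j}^k\{c_i\tau_i+(1-\theta)w_i\}}{\sum_{i=j}^kc_i}.\tag{4}$$

Thus $(T_r)$ is the isotonic regression of $\tau_r+(1-\theta)w_r/c_r$ with weights $c_r$.

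### 2.4 Algorithm implementation

**Algorithm 1 (Screen and store).** The inputs are $s,\bar a,\theta$ and a tolerance $\varepsilon\in(0,1]$. Put $q=s+\lceil s\exp\{(1-\theta-\varepsilon\theta/4)L\}\rceil$. Start with $\hat\beta^{(0)}=Z_0=0$, $\Gamma_0=0$ and an empty list $\mathcal A_0$. For $b=1,2,\dots$:

**Step 1.** Read the batch one observation at a time and compute (2). If $\theta<1$, store $Y_b$ and the columns of $X_b$ in $\mathcal A_{b-1}$.

**Step 2.** Form $\mathcal A_b$ by appending each new $j$ with $Z_{b,j}^2\ge2(1+\varepsilon)\theta L\Gamma_b$, as long as the list has fewer than $q$ entries.

**Step 3.** If $\theta=1$, let $\hat\beta^{(b)}$ be $(Z_b/\Gamma_b)_{\mathcal A_b}$ clipped to $[-\bar a,\bar a]$. If $\theta<1$, let it minimize

$$\Phi_b(\beta)=(s-2)\sum_{f\le b}\log\|Y_f-X_f\beta_{\mathcal A_{f-1}}\|+(1+\varepsilon)(1-\theta)L\|\beta\|_0$$

over $s$-sparse vectors supported in $\mathcal A_b$ whose entries are multiples of $\bar a/\lceil L\rceil$ in $[-\bar a,\bar a]$.

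All stored numbers are rounded to $C\log p$ bits. The algorithm uses neither $\sigma$ nor the profile. For $\theta=1$ it takes $O(p)$ operations per observation. For $\theta<1$, Step 3 is an exhaustive search.

## 3 Sharp theory

### 3.1 General results

**Theorem 1 (Lower bound).** *Suppose Assumptions 1 and 2 hold, and permute the coordinates of $\beta^*$ uniformly at random. Fix $r$ and $t<T_r/(1+\delta)$. After $\lfloor2tsL\rfloor$ observations, every $M$-bit learner satisfies*

$$\|\hat\beta-\beta^*\|^2\ge\|\beta^*_{>r-1}\|^2-o_P(s),$$

*and any set of $O(s)$ variables that it selects contains $o_P(s)$ elements of $S_r\cup\dots\cup S_R$. The learner may know $\sigma$ and all the nonzero values.*

**Theorem 2 (Adaptive upper bound).** *Suppose Assumptions 1 and 2 hold. Fix a horizon $\bar t$ and put $\lambda=(1+\delta)(1+2\varepsilon)$. For large $p$, Algorithm 1 uses at most $M$ bits up to time $\bar t$. Uniformly over $b\le2\bar tL$, with $k=k(b/(2\lambda L))$ and $\hat S=\operatorname{supp}(\hat\beta^{(b)})$,*

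$$\|\hat\beta^{(b)}-\beta^*\|^2\le\|\beta^*_{>k}\|^2+o_P(s),\qquad|\hat S\setminus S|+|(S_1\cup\dots\cup S_k)\setminus\hat S|=o_P(s).$$

For $\delta=0$ and $t\notin\{T_1,\dots,T_R\}$, the two theorems give the exact optimal error:

$$\frac1s\|\hat\beta-\beta^*\|^2\ \longrightarrow\ \sum_{r:\,T_r>t}w_ra_r^2 .$$

For general signals, they locate each discovery time within a factor that tends to one with $\delta$, whatever the number of levels.

### 3.2 The effect of storage and signal strength

At $\theta=0$, formula (4) gives the offline staircase, as in Luneau et al. (2020). The next theorem describes what changes when storage is limited.

**Theorem 3 (Delay and least favorable signals).**

1. *If $\theta>0$, every $T_r$ is strictly larger than its value at $\theta=0$.*
2. *If $\theta=1$, then $T_r=a_r^{-2}\{\sigma^2+\sum_iw_i\min(a_i^2,a_r^2)\}$.*
3. *If $0<\theta<1$, let $\rho>1$ solve $\rho\log\rho=(1-\theta)/\theta$. Over all profiles with $a_R\ge1$,*
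$$\theta\rho\le\sup T_R\le\theta\rho+\rho\sigma^2 .$$
*Profiles with equal weights and $a_r^2/a_{r+1}^2=\rho$ give the lower bound.*

The time $T_R$ is the threshold for almost full support recovery. The oracle rate cannot hold earlier, because the oracle squared error in (1) is of order $s^2/N=o(s)$.

Compare part 3 with the signal whose nonzero coefficients all equal one, for which

$$T_1=\theta(1+\sigma^2)+\frac{1-\theta}{\log(1+\sigma^{-2})}.$$

As $\sigma\to0$, this tends to $\theta$, while the worst case tends to $\theta\rho$. Hence *increasing* some coefficients can multiply the required sample size by $\rho$. For $M=p^{1+o(1)}$ and $s=p^{1/3}$, we have $\theta=1/2$ and $\rho\approx1.763$. The factor is unbounded as $\theta\to0$.

The effect is absent at both ends of the storage range. At $\theta=0$ and at $\theta=1$, equal coefficients are hardest, by (4) and part 2 respectively.

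## 4 Discussion

We have determined the best learning curve for a given signal and storage budget, and shown that one adaptive procedure follows it. The curve depends on the entire magnitude profile, because strong coefficients slow the screening of weak ones until they are identified.

The results have three limits. First, they concern the linear model with isotropic Gaussian design and a fixed signal-to-noise ratio. Second, they resolve the squared error up to $o(s)$, so they do not show that the oracle rate holds immediately after $T_R$. Third, the algorithm is computationally efficient only for $\theta=1$. The best curve under joint limits on time and storage remains open.

## 5 Proof of Theorem 1

### 5.1 Side information

Split the columns into $s$ sections of $B=\lfloor p/s\rfloor$ columns, leaving the remainder unused. Put the $j$th nonzero value at a uniformly random position $u_j$ in section $j$. A uniformly permuted signal is this vector composed with an independent permutation. We condition on that permutation and on the learner's seed. All bounds below are uniform over learners and batches.

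Choose $\lambda$ with $t<\lambda T_r$ and $(1+\delta)\lambda=1-\varepsilon<1$. There are $O(L)$ batches of size $s$, and we complete the last one if necessary. Put

$$t_b=\frac{b-1}{2\lambda L},\qquad k_b=k(t_b),\qquad\ell_b=\ell(t_b).$$

In batch $b$, call a section *known* if its level is at most $k_b$ (including level $0$), *stored* if its level is in $(k_b,\ell_b]$, and *hidden* otherwise. Use the subscripts kn, st and hid for the corresponding parts of $X_b$ and $\beta^*$. Define

$$\tilde Y=Y_b-X_{\rm kn}\beta_{\rm kn},\qquad\zeta_b=\frac{X_{\rm hid}^\top\tilde Y}{\|\tilde Y\|},\qquad V_b=\sigma^2+\frac{\|\beta^*_{>k_b}\|^2}s.$$

The *record* $\mathcal R_b$ consists of $Y_b$, all non-hidden columns of $X_b$, and $\zeta_b$. Let $\mathcal G_b$ consist of $\mathcal R_1,\dots,\mathcal R_{b-1}$ and the positions in the sections known in batch $b$. Let $W_b$ be the learner's state after batch $b$, and put

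$$K_b=I(u;W_{<b}\mid\mathcal G_b),\qquad\mathcal H=(\mathcal G_b,\mathcal R_b,W_{<b}).$$

Given $u$, the record $\mathcal R_b$ is independent of the past. Also, conditioning on a function of $u$ cannot increase information about $u$. Hence

$$K_1=0,\qquad K_{b+1}\le K_b+I(u;W_b\mid\mathcal H).\tag{5}$$

We will show that $K_b=o(sL)$.

We first note that

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\zeta_b\mid u,\tilde Y,X_{\rm st})\,\big\|\,N(\beta_{\rm hid}/\sqrt{V_b},I)\big)\le C.\tag{6}$$

To see this, put $Y^\circ=\tilde Y-X_{\rm st}\beta_{\rm st}$ and $V'=\sigma^2+\|\beta_{\rm hid}\|^2/s$. Under the conditioning in (6), the rows of $X_{\rm hid}$ are independent Gaussian vectors with means $Y_i^\circ\beta_{\rm hid}/(sV')$ and covariance $I-\beta_{\rm hid}\beta_{\rm hid}^\top/(sV')$. So $\zeta_b$ has the same covariance, whose eigenvalues are one except for a single $\sigma^2/V'$. Its mean is $\beta_{\rm hid}$ times the scalar $\langle Y^\circ,\tilde Y\rangle/(sV'\|\tilde Y\|)$.

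Given $\tilde Y$, the vector $Y^\circ$ has mean $(V'/V_b)\tilde Y$ and covariance at most $CsI$. Moreover, $\mathbb E(\|\tilde Y\|-s\sqrt{V_b})^2\le Cs$. The scalar therefore differs from $V_b^{-1/2}$ by $O(s^{-1/2})$ in root mean square. Since $\|\beta_{\rm hid}\|^2\le Cs$, (6) follows.

### 5.2 The records leave the signal spread out

Put $\kappa_{\rm st}=\varepsilon$ and $\kappa_{\rm hid}=1-(1-\varepsilon)\theta\ge\varepsilon$.

**Lemma 1 (Spread posterior).** *There are probability measures $\nu_{\rm st},\nu_{\rm hid}$, determined by $\mathcal G_b$, such that*

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(u_{\rm st},u_{\rm hid}\mid\mathcal G_b)\,\|\,\nu_{\rm st}\otimes\nu_{\rm hid}\big)\le CL.$$

*With probability $1-o(1)$, for each of the two groups and every set $J$ of its sections,*

$$\nu\{u':u'_J=u_J\}\le\exp\{-\kappa L|J|+o(sL)\}.\tag{7}$$

*Proof.* Let $P$ be the law of $(u,\mathcal G_b)$. Define $\tilde P$ by drawing each $\zeta_f$ from the Gaussian law on the right of (6), independently of everything else given $u$. Then $\mathrm{KL}(P\|\tilde P)\le CL$.

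Under $\tilde P$, the hidden positions affect only their own entries of the vectors $\zeta_f$. The posterior under $\tilde P$ is therefore a product $\nu_{\rm st}\otimes\nu_{\rm hid}$, and the chain rule gives the first claim. Every event $E$ satisfies $P(E)\le(CL+\log2)/\log(1/\tilde P(E))$. So it suffices to prove (7) with $\tilde P$-probability $1-\exp(-cs)$.

Fix a group $\mathcal J$ and write $k=k_b$. For $f<b$ with $\ell_f>k$, the contribution of the levels up to $k$ can be subtracted from $Y_f$ using $\mathcal G_b$. Call the result $\bar Y_f$. Its entries have variance $sV_b$.

For $J\subset\mathcal J$, let $\beta_{f,J}(u')$ be the signal with positions $u'$, restricted to the sections of $J$ that were stored in batch $f$. Let $E_{f,J}$ be its squared norm. Let $\mu_{f,j}$ be the $j$th nonzero value divided by $\sqrt{V_f}$, and let $\phi_v$ be the $N(0,vI_s)$ density. Define

$$\Lambda_J(u')=\prod_{f<b:\,\ell_f>k}\frac{\phi_{sV_b-E_{f,J}}(\bar Y_f-X_f\beta_{f,J}(u'))}{\phi_{sV_b}(\bar Y_f)}\ \prod_{j\in J}\ \prod_{\substack{f<b:\\ j\text{ hidden in }f}}\exp\Big(\mu_{f,j}\zeta_{f,u'_j}-\frac{\mu_{f,j}^2}2\Big).$$

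Then $\nu(u')=B^{-|\mathcal J|}\Lambda_{\mathcal J}(u')/\bar\Lambda$, where $\bar\Lambda$ is the average of $\Lambda_{\mathcal J}$. Since $\bar\Lambda$ is a likelihood ratio, $\tilde P(\bar\Lambda<\exp(-s))\le\exp(-s)$.

Condition on $u$, the responses, and the columns and $\zeta$-entries at the true positions. The other columns and entries remain independent standard Gaussians. If $u'$ agrees with $u$ exactly on $J'$, Gaussian convolution shows that the conditional mean of $\Lambda_{\mathcal J}(u')$ is $\Lambda_{J'}(u)$. Apply Markov's inequality and a union bound over the at most $2^s$ sets $J$. With probability $1-\exp(-cs)$,

$$\nu\{u'_J=u_J\}\le\exp(2s)\sum_{J'\supset J}B^{-|J'|}\Lambda_{J'}(u)\quad\text{for all }J.\tag{8}$$

Given $u$, the variable $\log\Lambda_J(u)$ is a sum of $O(sL)$ independent terms with bounded subexponential norms. By Bernstein's inequality and a union bound, all these sums are within $sL^{2/3}$ of their means with probability $1-\exp(-s)$. The mean is

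$$\frac s2\sum_f\log\Big(1+\frac{E_{f,J}}{sV_b-E_{f,J}}\Big)+\frac12\sum_{j\in J}\ \sum_{f:\,j\text{ hidden in }f}\mu_{f,j}^2.$$

Suppose $J$ contains $sx_i$ sections of level $i$. Replacing the true magnitudes by the $a_i$ costs at most a factor $1+\delta$, by concavity of $\log(1+x)$. The points $t_f$ have spacing $1/(2\lambda L)$. Up to $o(sL)$, the mean is therefore at most

$$(1-\varepsilon)sL\Big[\int_0^{t_b}-\log\Big(1-\frac{\sum_{k<i\le\ell(t')}x_ia_i^2}{v_k}\Big)dt'+\sum_ix_ia_i^2\,\gamma(\min\{t_b,\tau_i\})\Big].$$

The last sum is at most $\theta\sum_ix_i$. The integral vanishes for the hidden group. For the stored group it is at most $(1-\theta)\sum_ix_i+o(1)$, by Lemma 4(a). In both cases $\log\Lambda_J(u)\le(1-\kappa)L|J|+o(sL)$. Substituting into (8) proves (7). $\square$

Let $e=\beta_{\rm hid}/\|\beta_{\rm hid}\|$ and $m=\lceil ML/s\rceil$. These are needed only when hidden sections exist, in which case $\theta>0$.

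**Lemma 2 (Lists and subspaces).** *Let $\mathcal Y$ satisfy $I(u;\mathcal Y\mid\mathcal G_b)\le K_b+Cs$.*

*(a) A set of at most $sL$ columns determined by $(\mathcal G_b,\mathcal Y)$ contains, in expectation, at most $CK_b/L+o(s)$ true positions of stored or hidden sections. For the stored positions, the set may also depend on $u_{\rm hid}$.*

*(b) An orthogonal projection $\Pi$ of rank at most $m$ determined by $(\mathcal G_b,\mathcal Y)$ satisfies $\mathbb E\|\Pi e\|^2\le CK_b/(sL)+o(1)$.*

*Proof.* Fix a group. The conditional law of its positions given $(\mathcal G_b,\mathcal Y)$ has expected divergence at most $K_b+O(s)$ from $\nu$. By the chain rule, this remains true for the stored group after conditioning on $u_{\rm hid}$.

We prove the bound in (a) for every list $\mathcal A$ of size at most $s\exp\{(\kappa-c)L\}$, where $c>0$ is fixed. Let $\Omega$ be the set of position vectors that satisfy (7) in place of $u$, and put $F(u')=cL|\mathcal A\cap u'|\,\mathbf 1_\Omega(u')$. For any set $T$ of columns,

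$$\nu(\Omega\cap\{T\subset u'\})\le\exp\{-\kappa L|T|+o(sL)\}.$$

It follows that

$$\int\exp(F)\,d\nu\le1+\exp\{o(sL)\}\sum_{T\subset\mathcal A}\exp\{(c-\kappa)L|T|\}\le\exp\{o(sL)\}.$$

The Donsker–Varadhan inequality gives $\mathbb EF(u)\le K_b+o(sL)$. Since $u\in\Omega$ with probability $1-o(1)$, part (a) follows.

For (b), let $\mathcal A'=\{i:\Pi_{ii}>L^{-3}\}$, so that $|\mathcal A'|\le mL^3$. Put $e^\circ=e-e_{\mathcal A'}$ and $y=\Pi e^\circ$. Select each section independently with probability $1/L$ and reveal the selected positions. This adds at most $s$ to the information in $\mathcal Y$.

Let $y'=L\,\Pi e^\circ_{\rm sel}$, where $e^\circ_{\rm sel}$ is the selected part of $e^\circ$. Then

$$\|y'\|\le L,\qquad\mathbb E\|y'-y\|^2\le L\,\mathbb E\sum_i(e_i^\circ)^2\Pi_{ii}\le L^{-2}.$$

The set $\mathcal A''=\{i:|y_i'|>1/(L\sqrt s)\}$ has at most $sL^4$ elements. Splitting $\|y\|^2=\langle y,e^\circ\rangle$ over $\mathcal A''$ and its complement gives

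$$\|y\|^2\le\|y\|\,\|e_{\mathcal A''}\|+\|y-y'\|+1/L.$$

Consequently,

$$\|\Pi e\|^2\le2\|e_{\mathcal A'}\|^2+2\|e_{\mathcal A''}\|^2+4\|y-y'\|+4/L.$$

Assumption 1 gives $|\mathcal A'\cup\mathcal A''|\le s\exp\{(1-\theta+o(1))L\}$, so the list bound applies with $c=\varepsilon\theta/2$. Since $\|e\|_\infty^2\le C/s$, part (b) follows. $\square$

Under any prior, one batch carries at most $\frac s2\log(1+\bar a^2/\sigma^2)$ nats about $u$. Thus $\mathcal Y$ may contain $W_{<b}$, all of batch $b$, and independent randomness.

### 5.3 The information in one state

**Lemma 3 (One batch).** $I(u;W_b\mid\mathcal H)\le CK_b/L+o(s)$.

*Proof.* Write $W=W_b$. If no section is hidden, $W$ is a function of $\mathcal H$ and the claim is trivial.

**Reduction.** Split the noise into independent parts $\xi',\xi''$, each of variance $\sigma^2s/2$, and write

$$\tilde Y=Y'+Y'',\qquad Y'=X_{\rm st}\beta_{\rm st}+\xi',\qquad Y''=X_{\rm hid}\beta_{\rm hid}+\xi''.$$

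Let $A'$ and $A''$ be the variances of the entries of $Y'$ and $Y''$. Put $\eta=A'/(A'+A'')$ and $\omega=\sigma^2s/(2A'')$. Both are bounded away from $0$ and $1$.

Let $n=s-1$, and let $O$ be an $n\times s$ matrix, determined by $\tilde Y$, whose rows form an orthonormal basis of $\tilde Y^\perp$. Define

$$X=OX_{\rm hid},\qquad g=\frac{O\xi''}{\sqrt{\sigma^2s/2}},\qquad z=\frac{OY''}{\sqrt{A''}}=\sqrt{1-\omega}\,Xe+\sqrt\omega\,g.$$

The state $W$ is a function of $(X,\mathcal H)$. Gaussian conditioning gives two facts.

- Given $u$, the past and $\tilde Y$, we have $z\sim N(0,\eta I_n)$.
- Given $(u,\mathcal H,z)$, the rows of $(X,g)$ are independent standard Gaussians on the orthogonal complement of $(\sqrt{1-\omega}\,e,\sqrt\omega)$. Indeed, before rotation these components are independent of $(Y',Y'',X_{\rm st})$, and $\zeta_b$ involves only their row combination along $\tilde Y$.

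The second fact implies $I(u;W\mid\mathcal H)\le I_1+I_2$, where

$$I_1=I(e;W\mid\mathcal H),\qquad I_2=I(z;W\mid e,\mathcal H).$$

Write $\mathsf D(\cdot\mid\cdot)$ for the expected divergence of a conditional law from the standard Gaussian. Let $d_\eta$ and $h_\eta$ be the divergence and the entropy of $N(0,\eta)$, and put $I_0=I(z;e,\mathcal H)$. The two facts give

$$\mathsf D(X,g\mid e,\mathcal H)=nd_\eta+I_0,\qquad h(z\mid e,W,\mathcal H)=nh_\eta-I_0-I_2.\tag{9}$$

**Replicas.** Given $(X,\mathcal H)$, draw $m$ independent copies $(e_i,g_i)$ from the conditional law of $(e,g)$. Let $\mathcal C=(e_1,\dots,e_m,W,\mathcal H)$ and $\hat X=(X,g_1,\dots,g_m)$. Conditional independence and the bound $H(W)\le M$ on the entropy of the state yield

$$\mathsf D(X\mid\mathcal C)\le\mathsf D(X\mid\mathcal H)+M+mI(X;e\mid W,\mathcal H)\le M+m\{\mathsf D(X\mid e,\mathcal H)-I_1\}.$$

Each $g_i$ adds $\mathsf D(g\mid X,e,\mathcal H)$. By (9),

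$$\mathsf D(\hat X\mid\mathcal C)\le M+m(nd_\eta+I_0-I_1).\tag{10}$$

The vectors $z_i=\sqrt{1-\omega}\,Xe_i+\sqrt\omega\,g_i$ are the images under $\hat X$ of unit vectors with Gram matrix $Q=(1-\omega)(\langle e_i,e_j\rangle)_{ij}+\omega I$. Hence $\Xi=(z_1,\dots,z_m)Q^{-1/2}$ is the image of an orthonormal system, and $\mathsf D(\Xi\mid\mathcal C)\le\mathsf D(\hat X\mid\mathcal C)$. Subadditivity of entropy and (9) give

$$h(\Xi\mid\mathcal C)\le m(nh_\eta-I_0-I_2)-\tfrac n2\mathbb E\log\det Q.\tag{11}$$

From $\mathsf D(\Xi\mid\mathcal C)$, subtract $\eta$ times the expected divergence of the same conditional law from $N(0,\eta I)$. The subtracted term is nonnegative and the second moments cancel, so

$$\mathsf D(\Xi\mid\mathcal C)\ge nmd_\eta+(1-\eta)\{nmh_\eta-h(\Xi\mid\mathcal C)\}.\tag{12}$$

Combining (10)–(12), we obtain

$$I_1+(1-\eta)I_2\le\frac Mm+\eta I_0-(1-\eta)\frac n{2m}\mathbb E\log\det Q.\tag{13}$$

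Here $M/m\le s/L$. It remains to bound the other two terms.

**The determinant.** Let $\Pi_i$ project onto the span of $e_1,\dots,e_{i-1}$. Gram–Schmidt orthogonalization gives $\det Q\ge\prod_i\{1-(1-\omega)\|\Pi_ie_i\|^2\}$, and so

$$-\log\det Q\le\omega^{-1}\sum_i\|\Pi_ie_i\|^2.$$

The pair $(\Pi_i,e_i)$ has the same law as $(\Pi_i,e)$, and $\Pi_i$ is a randomized function of $(X,\mathcal H)$. By Lemma 2(b), the last term of (13) is at most $CK_b/L+o(s)$.

**The interference.** The term $I_0$ measures how well the contribution of the stored sections can be predicted. Write $\mathcal P=(\mathcal G_b,W_{<b})$. Once $Y_b$ is replaced by $\tilde Y$, the known and unused columns are independent of all the variables involved. The first fact then gives

$$I_0=I(z;X_{\rm st}\mid e,\mathcal P,\tilde Y)+I(z;\zeta_b\mid e,\mathcal P,\tilde Y,X_{\rm st}).$$

Given $(u,\tilde Y,X_{\rm st})$, the vector $\zeta_b$ is independent of $(z,\mathcal P)$. The Gaussian law in (6) depends only on $e$, so (6) bounds the second term by $C$.

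For the first term, note that $z$ and $\tilde Y$ are functions of $(Y',Y'')$, and that $Y''$ is independent of $(e,\mathcal P,Y',X_{\rm st})$. The term is thus at most

$$I(Y';X_{\rm st}\mid e,\mathcal P)=\sum_{i\le s}\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_i'\mid Y'_{<i},X_{\rm st},e,\mathcal P)\,\|\,N(0,A')\big).$$

Let $\beta,\beta'$ be independent draws from the posterior of $\beta_{\rm st}$ given $e$, $\mathcal P$ and the first $i-1$ rows of $(X_{\rm st},Y')$. Bound the $i$th divergence by the $\chi^2$ divergence and integrate over the $i$th row. The Gaussian integral gives the bound

$$\mathbb E\frac{\langle\beta,\beta'\rangle}{A'-\langle\beta,\beta'\rangle}\le\frac Cs\,\mathbb E|\operatorname{supp}\beta\cap\operatorname{supp}\beta'|.$$

We may regard $\beta$ as the true signal and $\beta'$ as a guess. The conditioning rows carry $O(s)$ nats, so Lemma 2(a) applies. Summing over $i$ gives $I_0\le CK_b/L+o(s)$, and (13) completes the proof. $\square$

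### 5.4 Conclusion

By (5) and Lemma 3, $K_{b+1}\le(1+C/L)K_b+o(s)$. There are $O(L)$ batches, so $K_b=o(sL)$ throughout.

In the last batch, $t_b\le t/\lambda<T_r$, so levels $r,\dots,R$ are stored or hidden. Lemma 2(a) proves the statement about selected sets.

For the estimation bound, apply Lemma 2(a) to the $\lfloor sL\rfloor$ largest entries of $|\hat\beta|$. If they all exceed $L^{-1/4}$, then $\|\hat\beta-\beta^*\|^2\ge cs\sqrt L$. Otherwise, $|\hat\beta_j|\le L^{-1/4}$ on all but $o_P(s)$ elements of $S_r\cup\dots\cup S_R$. The bound follows in either case. $\square$

## 6 Proof of Theorem 2

All statements below hold with probability tending to one, uniformly over the $O(L)$ batches. Put $\Delta=1/(2L)$, the duration of one batch.

### 6.1 Screening

Let $d=\beta^*-\hat\beta^{(b-1)}$ and $V_b=\sigma^2+\|d\|^2/s\in[\sigma^2,C]$. Given the past, $\tilde Y_b\sim N(0,sV_bI)$, so $|g_b-1/V_b|\le s^{-1/3}$. Given also $\tilde Y_b$,

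$$g_bX_b^\top\tilde Y_b/s\sim N\big(d/V_b,\ g_b\{I-dd^\top/(sV_b)\}\big).$$

Since $\|d\|_\infty\le2\bar a$, we have $Z_{b,j}=\Gamma_b\beta_j^*+G_{b,j}+o(1)$ uniformly in $j$. The increments of $G_{b,j}$ are conditionally centered Gaussian with variance at most $g_b$.

Cover the range $[c,CL]$ of $\Gamma_b$ by intervals whose endpoints have ratio $1+\varepsilon/2$. On each interval, apply the maximal inequality to the exponential supermartingale of $G_{b,j}$. This gives

$$P\big(\exists b:\ |G_{b,j}|\ge x\sqrt{\Gamma_b},\ \Gamma_b\in[c,CL]\big)\le C(\log L)\exp\{-x^2/(2+\varepsilon)\}.\tag{14}$$

For $\theta>0$, (14) bounds the expected number of null variables that pass Step 2 by $s\exp\{(1-\theta-\varepsilon\theta/3+o(1))L\}$. By Markov's inequality there are at most $q-s$ of them, so the cap rejects no variable. For $\theta=0$, every variable enters after the first batch.

Call $j\in S$ *regular* if $|G_{b,j}|\le L^{1/4}\sqrt{\Gamma_b}$ for all $b$. By (14), all but $o(s)$ elements of $S$ are regular.

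### 6.2 The form of the estimate

We claim that, with $D=S\cap\operatorname{supp}\hat\beta^{(b)}$,

$$|\operatorname{supp}\hat\beta^{(b)}\setminus S|=o(s),\qquad\|\hat\beta^{(b)}-\beta^*_D\|^2=o(s).\tag{15}$$

Suppose first that $\theta=1$. The list contains at most $q-s=o(s)$ null variables. A regular variable can enter only when $\Gamma_b\ge cL$, and from then on its error is $O(L^{-1/4})$. This proves (15).

Now let $\theta<1$. Describe a candidate $\beta$ by its restriction to $S$, together with the list positions and values of its $i$ false variables. The number of such descriptions is at most

$$\binom qi(CL)^{2s}\le\exp\{(1-\theta)Li+o(sL)\}.$$

Fix a description, ignoring any list position that is empty or holds an element of $S$. The vector $\beta_{\mathcal A_{f-1}}$ is then determined before batch $f$. Given the past, its false part contributes a rotation-invariant vector $G$, independent of $x=Y_f-X_f\beta_{S\cap\mathcal A_{f-1}}$. Newton's shell theorem gives $\mathbb E_G\|x-G\|^{2-s}\le\|x\|^{2-s}$. The product over batches of $(\|x\|/\|x-G\|)^{s-2}$ is therefore a supermartingale. The maximal inequality and a union bound give

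$$\Phi_b(\beta)\ge\Phi_b(\beta_S)+\varepsilon(1-\theta)Li-o(sL)\quad\text{for all candidates.}\tag{16}$$

For a fixed grid vector supported in $S$, the squared residual norms divided by their conditional means are independent $\chi_s^2/s$ variables. For $|x|\le1/4$, we have $\mathbb E(\chi_s^2/s)^{xs}\le\exp\{C(x^2s+1)\}$. So the sum of their logarithms exceeds $L^{2/3}$ in absolute value with probability at most $\exp(-csL^{1/3})$. There are $(CL)^s$ such vectors. Uniformly over them, and up to a term that does not depend on $\beta$,

$$\frac{\Phi_b(\beta)}{sL}=\Delta\sum_{f\le b}\log\Big(\sigma^2+\frac{\|\beta^*-\beta_{\mathcal A_{f-1}}\|^2}s\Big)+(1+\varepsilon)(1-\theta)\frac{\|\beta\|_0}s+o(1).\tag{17}$$

By (16), $\hat\beta^{(b)}$ has $o(s)$ false variables. Moreover, $\hat\beta^{(b)}_S$ minimizes the right side of (17), up to $o(1)$, over vectors supported in $S\cap\mathcal A_b$ and bounded by $\bar a$. The grid can be ignored here because its mesh tends to zero.

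Call a variable *young* if its column has been stored for time at most $c_0=(1-\theta)\sigma^2/(2\bar a^2)$. Deleting a young variable lowers (17) by at least $(1-\theta)/(2s)$. Hence $D$ contains $o(s)$ young variables. Replacing the other values on $D$ by the true ones lowers (17) by at least $c/s$ times their total squared error. That error is therefore $o(s)$, which proves (15).

### 6.3 Induction over the discovery times

We show that $D$ misses $o(s)$ elements of $S_1\cup\dots\cup S_k$ whenever $b\Delta\ge\lambda T_k$. Together with (15), this gives both error bounds. We use induction over the positive values $k$ taken by $k(\cdot)$.

By (15) and the induction hypothesis, a batch $f$ that starts at time $t'<\lambda T_k$ has $V_f\le(1+\delta)v_{k(t'/\lambda)}+o(1)$. For $r\le k$ we have $\tau_r\le T_k$. At the first $b\ge1$ with $b\Delta\ge\lambda\tau_r$, it follows that

$$\frac{\Gamma_b}{2L}\ge\frac{\lambda\gamma(\tau_r)}{1+\delta}-o(1)=\frac{(1+2\varepsilon)\theta}{a_r^2}-o(1).$$

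Every regular variable of $S_r$ is thus in the list by then. For $\theta=1$ this completes the induction step.

For $\theta<1$, take $b\Delta\ge\lambda T_k$ and add to $D$ all missing regular variables of levels $1,\dots,k$. Say that $sx_r$ of them have level $r$. Consider a batch after the first that starts at time $\lambda t'$, and put $j=\min\{k,\ell(t')\}$. For the enlarged set, the argument of the logarithm in (17) is at most $(1+\delta)v_j+o(1)$. For $D$, it is larger by at least $\sum_{r\le j}x_ra_r^2$.

By Lemma 4(b) at time $T_k$, the first term of (17) decreases by at least

$$\frac{\lambda}{1+\delta}(1-\theta)\sum_rx_r-o(1)=(1+2\varepsilon)(1-\theta)\sum_rx_r-o(1).$$

The penalty increases by only $(1+\varepsilon)(1-\theta)\sum_rx_r$. Near-minimality forces $\sum_rx_r=o(1)$, which completes the induction.

### 6.4 Storage

The union bound behind (16), applied to a single batch, shows that all candidate residual norms exceed $p^{-C}$. All stored numbers are at most $p^C$ in absolute value. Rounding to a sufficiently large multiple of $\log p$ bits therefore changes $Z_b$, $\Gamma_b$ and $\Phi_b$ by $o(1)$, which the argument allows.

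The algorithm stores $O(p\log p)$ bits, and a further $O(sLq\log p)$ bits when $\theta<1$. For $0<\theta<1$ we have $M=s^2\exp\{(1-\theta+o(1))L\}$. In every limited-storage case, the total is $o(M)$. $\square$

## 7 Proof of Theorem 3

**Part 1.** Before $\tau_r$ we have $k(t)<r$, so $\tau_r\ge\theta v_{r-1}/a_r^2$. Also $c_r>w_ra_r^2/v_{r-1}$. Hence $c_r\tau_r+(1-\theta)w_r>w_r$, and every ratio in (4) exceeds its value at $\theta=0$.

**Part 2.** Here $k(t)=\ell(t)$ and $T_r=\tau_r$. Integrating $dt=v_{k(t)}\,d\gamma$ gives

$$T_r=\int_0^{1/a_r^2}\Big(\sigma^2+\sum_iw_ia_i^2\mathbf 1\{\gamma<a_i^{-2}\}\Big)d\gamma,$$

which is the stated formula.

**Part 3, upper bound.** When $k(\cdot)$ jumps from $k$ to $k'$ at time $T$, continuity gives $\Psi_T(k)=\Psi_T(k')$, that is,

$$\sum_{k<r\le k'}c_r(T-\tau_r)=(1-\theta)\sum_{k<r\le k'}w_r.\tag{18}$$

Put $x(t)=v_{\ell(t)}/v_{k(t)}$. Summing (18) over the jumps, and using $x\,dt=v_{\ell}\,d\gamma$, gives the two identities

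$$\int_0^{T_R}\log\frac1{x(t)}\,dt=1-\theta,\qquad\int_0^{T_R}x(t)\,dt=\theta+\sigma^2\gamma(T_R).$$

Consider the last jump, from $k$ to $R$. For $r>k$ we have $c_r\ge w_ra_r^2/v_k$ and $(T_R-\tau_r)/v_k\ge\gamma(T_R)-\theta/a_r^2$. Then (18) gives $\gamma(T_R)\sum_{r>k}w_ra_r^2\le\sum_{r>k}w_r$, so $\gamma(T_R)\le1$.

Now integrate the inequality $1+\log\rho\le\log(1/x)+\rho x$. Since $1-\theta=\theta\rho\log\rho$, we obtain

$$(1+\log\rho)T_R\le\theta\rho(1+\log\rho)+\rho\sigma^2.$$

**Part 3, lower bound.** Take $R\ge1/\{\sigma^2(\rho-1)\}$, $w_r=1/R$ and $a_r^2=R(\rho-1)\sigma^2\rho^{R-r}$. Then $a_R\ge1$, $v_r=\sigma^2\rho^{R-r}$ and $c_r=\log\rho$.

Suppose level $r$ enters when exactly $r-1$ levels are identified, as is the case for $r=1$. On its own, it is identified after a further time $(1-\theta)/(R\log\rho)=\theta\rho/R$. Level $r+1$ enters after the same time, because

$$\theta v_{r-1}(a_{r+1}^{-2}-a_r^{-2})=\theta\rho/R.$$

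By induction, $T_R=\tau_1+\theta\rho\ge\theta\rho$. $\square$

## 8 Technical lemma

**Lemma 4 (Partial levels).** *Fix $t\ge0$, put $k=k(t)$, and let $0\le x_r\le w_r$. Write $j(t')=\min\{k,\ell(t')\}$. Then*

$$\text{(a)}\quad\int_0^t-\log\Big(1-\frac{\sum_{k<r\le\ell(t')}x_ra_r^2}{v_k}\Big)dt'\le(1-\theta)\sum_{r>k}x_r,$$

$$\text{(b)}\quad\int_0^t\log\Big(1+\frac{\sum_{r\le j(t')}x_ra_r^2}{v_{j(t')}}\Big)dt'\ge(1-\theta)\sum_{r\le k}x_r.$$

*Proof.* For (a), we may set $x_r=0$ for $r>\ell(t)$. Moving mass to smaller indices in $(k,\ell(t)]$ preserves the right side and does not decrease the left side. So we may assume that these levels are filled in order, with at most one partly filled. The left side is convex in that level's mass, so it suffices to treat full levels $k+1,\dots,k'$. The left side is then $\sum_{k<r\le k'}c_r(t-\tau_r)$, and the claim is $\Psi_t(k')\le\Psi_t(k)$.

For (b), move mass to larger indices in $[1,k]$ and use concavity in the same way. It suffices to treat full levels $k'+1,\dots,k$. The left side is then $\sum_{k'<r\le k}c_r(t-\tau_r)$, and the claim is again $\Psi_t(k')\le\Psi_t(k)$. $\square$
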